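# Pooling Memory through Payoffs: Finite Automata that Separate Reliable from Unreliable Sensors without the Ground Truth

Claude

*Autonomous unpublished manuscript*

***Abstract*—Reliable and unreliable sensors can be separated without the ground truth by a game in which each sensor joins one of two groups and is paid for agreeing with its group. The original learner for this game stores a real number. Finite memory looks inadequate: by the Hellman–Cover theorem, a lone time-invariant automaton with $m$ states errs with probability at least $e^{-O(m)}$ even when it is shown the truth. We prove that a team escapes this limit, because its members can merge their memories using payoffs alone. We assume independent symmetric errors, accuracies bounded away from $0$, $1/2$ and $1$, and a common start. Then $N$ copies of one deterministic finite automaton, the same for every $N$, reach the perfect partition with probability $1-e^{-\Omega(N)}$, in exponential time. Randomized automata tuned to $N$, still with a constant number of states, succeed with high probability in polynomial time from one feedback bit per round, and in polylogarithmic time from exact payoffs. We also find the order of the least error attainable in unlimited time. For large $N$ and $m$ above an absolute constant, it is $\exp(-\binom{N+m}{N}^{\Theta(1)})$ for identical automata and $\exp(-m^Ne^{\pm O(N)})$ for individually designed ones. With one-bit feedback, any fixed amount of added noise restores an error floor independent of $N$.**

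***Index Terms*—Sensor Reliability, Learning Automata, Finite Memory, Collective Behavior, Game Theory.**

## I. Introduction

Fusing the readings of many cheap sensors works best when one knows which sensors to trust. The usual check compares each sensor with the ground truth, which is often unavailable. Yazidi, Oommen and Goodwin [2] and Yazidi and Herrera-Viedma [3] replaced the truth by agreement among the sensors, assuming that the population is truthful on average. Yazidi, Hammer, Samouylov and Herrera-Viedma [1] dispensed with that assumption. For sensors of two accuracy levels, they devised a game whose pure Nash equilibria are exactly the perfect partitions, and let a team of Learning Automata (LA) play it.

In these works every sensor stores a real-valued probability, and [1] suggests discretized automata as a next step. How much memory does a sensor really need? The question goes back to Tsetlin [4], who asked what collectives of very simple machines can achieve.

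For a single machine the answer is classical. Hellman and Cover [5] showed that, when likelihood ratios are bounded, the error of a time-invariant automaton is at best exponentially small in its number of states. An external clock removes this floor [6], but the clock is itself an unbounded memory. See [7] for a survey and [8] for a recent adversarial version of the floor.

Su, Zubeldia and Lynch [9] showed that bounded-memory agents who exchange suggestions can learn a best option that is *common* to all of them. That mechanism relies on everyone gathering evidence about the same unknown. Here there are $N$ unknowns, one per sensor, and the sensors exchange no messages. Zhang, Combes and Yang [10] prove an error floor for finite-state symmetry breaking, and point to certificates (observations impossible under one alternative) as a way around it. In our problem no observation certifies a sensor's type.

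We show that team size can nevertheless take the place of individual memory. The game of [1] pays a sensor in full when it is alone in its group, so a penalty proves that it had company. We use this fact to build a communication channel, and use the channel to operate one large counter spread over the team.

Several ingredients are borrowed. Counters stored in a population appear in population protocols [11] and beeping networks [12], where a communication primitive is given in advance. Synchronization modulo three follows [13], and signaling through collisions is used in multiplayer bandits [14]. Our lower bounds apply the Hellman–Cover principle through the Markov chain tree theorem, as in [15].

Under the assumptions of Section III, the contributions are the following.

- One deterministic automaton with three inputs and no parameters has error exponentially small in $N$, after exponential time. A randomized constant-state automaton reaches inverse polynomial error in polynomial time from one-bit feedback (Theorem 3).
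- For large $N$ and $m$ above an absolute constant, the best error exponent of a team of $m$-state automata is polynomially related to the number of configurations of the *whole team* (Theorem 4).
- Independent noise on one-bit feedback destroys the effect (Theorem 5).
- With exact payoffs and known $N$, a constant number of states and $(\ln N)^{2+o(1)}$ rounds suffice (Theorem 6).

Section II recalls finite automata and Section III states the model. Section IV gives the construction and the proofs. Section V evaluates the bounds, and Section VI concludes.

## II. Fixed Structure Learning Automata

A fixed structure automaton is a quintuple $\langle A,B,Q,F,G\rangle$ together with an initial state:

1. $A=\{0,1\}$ is the set of actions.
2. $B$ is the set of inputs.
3. $Q$ is a finite set of states.
4. $F$ draws the next state from the current state and input.
5. $G:Q\to A$ gives the action.

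Neither $F$ nor $G$ depends on time. Everything that the automaton remembers, including any count of rounds, is part of its state. It is *deterministic* if $F$ uses no randomness.

A payoff $r\in[0,1]$ can be presented in three ways.

- **S-model:** the input is $r$.
- **Q-model:** the input says whether $r=0$, $0<r<1$ or $r=1$.
- **P-model:** the input is one bit, a reward with probability $r$ and a penalty otherwise. Given the payoffs, these bits are drawn independently.

An S-model automaton can imitate the other two.

Our benchmark is a sensor that is told after each round whether it was correct, and must decide whether its accuracy is $(1+\theta)/2$ or $(1-\theta)/2$. Put
$$\Gamma=\frac{1+\theta}{1-\theta}.$$
With $m$ states, its long-run error averaged over the two cases is at least $1/(1+\Gamma^{m-1})$ [5].

## III. Modeling the Problem

There are $N\ge3$ sensors. In every round, sensor $i$ produces a binary reading $x_i$ that equals the ground truth with probability $p_i$. Errors are independent across sensors and rounds, and independent of the truth.

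Write $\theta_i=2p_i-1$. The sensor is *reliable* if $\theta_i>0$ and *unreliable* if $\theta_i<0$. Fix $\delta>0$ and $0<\theta\le1-2\delta$. We call a population *admissible* if
$$\delta\le p_i\le1-\delta,\qquad |\theta_i|\ge\theta\qquad\text{for all }i.$$
All populations below are admissible. The accuracies are unknown and may all differ, and either type may be in the majority. For $i\ne j$,
$$\Pr(x_i=x_j)=\frac{1+\theta_i\theta_j}{2},\qquad \Pr(x_i\ne x_j)\ge\delta. \tag{1}$$

In each round sensor $i$ chooses a group $a_i\in\{0,1\}$. Let $H_i$ be the set of other sensors in that group. The payoff is that of [1]:
$$r_i=\begin{cases}1,&H_i=\varnothing,\\[2pt] |\{j\in H_i:x_j=x_i\}|\,/\,|H_i|,&\text{otherwise.}\end{cases} \tag{2}$$
Each sensor is run by an automaton whose only input comes from $r_i$. All automata start in the same round, and their internal coins are independent.

An action profile is a *perfect partition* if two sensors share a group exactly when they have the same type. If both types are present, (1) shows that this profile is a strict Nash equilibrium. Payoffs cannot reveal which group is the reliable one, since replacing every $p_i$ by $1-p_i$ leaves their law unchanged.

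The *error* of a team is
$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T\Pr(\text{the profile in round }t\text{ is not a perfect partition}).$$
The limit exists because the team is a finite Markov chain. A team *settles* if all its automata enter absorbing states whose actions form a perfect partition. Its error is at most the probability that it fails to settle.

Let $e^*(N,m)$ be the infimum, over teams of identical automata with at most $m$ states each, of the worst error over admissible populations. Let $e^\dagger(N,m)$ be the same quantity when each sensor may have its own automaton.

## IV. Solution: Pooling Memory through the Game

We first write a program for machines that can communicate, and then show how automata execute it by playing the game. The letter $C$ denotes absolute constants.

### A. Construction of the learning automata

*a) Relay programs:* In a relay program, $N$ machines have states in a finite set $W$. Each state $w$ displays a bit $b(w)$. In every *step*, the machines move once each, in some order. When machine $i$ moves, it may use its own state, private coins, and three bits:

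- $o$, the OR of all bits displayed at the beginning of the step;
- $o'$, the OR of the new bits of the machines that have already moved in this step;
- a *sample* $y$.

One machine $\ell$ is permanently marked as the *anchor* during the run. Samples are consulted only by other machines, in steps after the marking. A sample of machine $i$ equals $1$ with probability $(1+\theta_i\theta_\ell)/2$, given the past. All machines halt in the same step, each with a label in $\{0,1\}$.

Every machine keeps a copy of the program counter, and branching depends only on information shared through $o$. For a property $P$ of the local state, we use two instructions, each taking at most two steps.

- ANY$(P)$: the machines satisfying $P$ display $1$ and the others display $0$. In the next step, everyone learns from $o$ whether $P$ holds somewhere.
- PICK$(P)$: a machine satisfying $P$ that sees $o'=0$ becomes the chosen one and displays $1$. All others display $0$. Exactly one machine is chosen if $P$ holds somewhere.

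*b) A shared counter:* Fix $k\ge1$. Each machine holds a digit in $\{0,\dots,k\}$, with arithmetic modulo $k+1$. The $N-1$ machines other than the anchor are called *cells*. The anchor's digit is $0$ between operations.

The cells' digits form one of
$$M=\binom{N+k-1}{k}$$
multisets. Write each multiset in nonincreasing order and rank these sequences lexicographically, from $0$ to $M-1$. This rank is the *value* of the counter. It is $0$ when no cell has a positive digit, and $M-1$ when no cell has a digit below $k$. Both conditions can be tested by ANY, as can the loop conditions below.

The operation UP is applied when the value is below $M-1$:

1. While no cell has digit $0$, every machine subtracts $1$.
2. Flag the cells with digit $0$.
3. While the anchor's digit is nonzero, every machine adds $1$.
4. PICK a flagged cell and add $1$ to its digit. Set the other flagged digits to $0$, and clear the flags.

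The operation DOWN is applied when the value is positive:

1. Flag the cells with digit $0$.
2. While no cell has digit $1$, every unflagged machine, including the anchor, subtracts $1$.
3. PICK a cell with digit $1$ and set its digit to $0$.
4. While the anchor's digit is nonzero, every machine adds $1$. Then clear the flags.

Together with a sign bit copied in every machine, the counter represents an integer $u$ with $|u|<M$.

*c) The identification program:* The team lends its counter to one sensor at a time.

**Algorithm 1** Identification with a Shared Counter

```
PICK a machine, mark it as the anchor, and give it label 1
while ANY(unlabeled) do
    PICK an unlabeled machine i
    set all digits to 0, so that u = 0
    repeat
        machine i takes a sample y and announces it by ANY
        move u by +1 if y = 1, and by -1 otherwise
    until the move would take u to +M or -M
    give i label 1 in the first case, and label 0 in the second
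end while
halt
```

*d) Executing a relay program in the game:* Rounds are grouped into *frames*. Each frame ends with seven rounds, called *slots*:
$$A_0,\ A_1,\ A_2,\ B_0,\ B_1,\ B_2,\ Y.$$
Subscripts are read modulo $3$. A sensor *attends* a slot by choosing group $1$ in it, and otherwise chooses group $0$. In the Q-model, a penalty means $r_i<1$ and a reward means $r_i=1$.

Each sensor stores its position in the frame, its program state $w$, its number $s$ of completed steps modulo $3$, and the bit $b^-$ displayed by its previous program state. Initially $s=b^-=0$. In each frame it may get three signals, *wake*, *stop* and *commit*, which take effect at the end of the frame. It starts in the resting mode.

- **Resting.** The sensor attends $A_s$. It also attends $B_s$ if $b(w)=1$, attends $B_{s-1}$ if $b^-=1$, and attends $Y$ if it is the anchor. It ignores the feedback in the slots. On *wake* it starts listening.
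- **Listening.** The sensor attends exactly $A_{s-1}$, $B_s$, $B_{s+1}$ and $Y$. For each of the first three, it records whether it has been penalized there since waking. If so, we say that it has *heard* that slot.
- **Ending a session.** On *stop* a listener returns to rest. If it has not heard $A_{s-1}$ and has not halted, it first executes one step and updates $w$, $s$ and $b^-$. It takes $o=1$ if it heard $B_s$ or if $b(w)=1$, and $o'=1$ if it heard $B_{s+1}$. It takes $y=1$ if it was just rewarded in $Y$. These bits are $0$ otherwise.
- **Committing.** On *commit*, a halted sensor enters an absorbing state whose action is its label. This rule has priority over the others.

*e) The signals:* We use two sources.

With **private coins** in the P-model, a frame consists of the seven slots alone. The signals *stop*, *wake* and *commit* are independent, with probabilities $\varepsilon$, $\varepsilon^2$ and $\varepsilon^3$. For this source put $\Lambda=1$.

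With a **lottery** in the Q-model, each frame begins with three extra rounds in which everyone chooses group $0$. A sensor gets *stop* if its first payoff is $0$, *wake* if its first two payoffs are $0$, and *commit* if all three are $1$. No internal randomness is needed.

Before any sensor commits, a lottery round is unanimous with probability
$$v=\prod_jp_j+\prod_j(1-p_j),\qquad \delta^N\le v\le2(1-\delta)^N.$$
Sensor $i$ gets payoff $0$ exactly when it is the only dissenter. This has probability between $\delta v$ and $v/\delta$, and for $N\ge3$ it cannot happen to two sensors at once. For this source put $\varepsilon=\delta v$ and $\Lambda=\delta^{-4}$.

For either source, the probabilities of *stop*, *wake* and *commit* lie respectively in
$$[\varepsilon,\Lambda\varepsilon],\qquad[\varepsilon^2,\Lambda\varepsilon^2],\qquad[\varepsilon^3,\Lambda\varepsilon^3]. \tag{3}$$
Until the first commitment, the signals are independent and identically distributed across frames. They are also independent of the readings and feedback coins in the seven slots.

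### B. Theoretical results

The first two theorems analyze the program and its execution. The main results follow from them.

**Theorem 1.** *Algorithm 1 uses at most $C(k+1)$ states per machine. For every sequence of orders, it halts after at most $CNMk/\theta^2$ steps on average. Its labels form a perfect partition with probability at least $1-(N-1)e^{-2\theta^2M}$.*

*Proof.* Apart from its digit, a machine stores a program counter and a fixed number of bits. This gives the state count.

Consider UP, and let $d<k$ be the least digit of a cell. The first loop runs $d$ times, so the cells that originally held $d$ are flagged. The anchor then holds $-d$, so the second loop restores all digits. The net effect is that one copy of $d$ becomes $d+1$ and all other copies become $0$.

This is the lexicographic successor. In a nonincreasing sequence, the last entry that can be raised without changing earlier entries is the first copy of the minimum. The smallest continuation after it consists of zeros.

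Now consider DOWN, and let $d$ be the least positive digit. Both loops run $d-1$ times. One copy of $d$ and all the zeros become $d-1$, and the other digits are restored. This inverts UP. Each operation takes at most $Ck$ steps.

While machine $i$ is examined, $u$ is therefore a simple random walk from $0$ with drift $\theta_i\theta_\ell$, stopped at $\pm M$. Put $\kappa=|\theta_i\theta_\ell|\ge\theta^2$. By the gambler's ruin formula, the walk exits against its drift with probability
$$\Big(1+\big(\tfrac{1+\kappa}{1-\kappa}\big)^M\Big)^{-1}\le e^{-2\theta^2M}.$$
By Wald's identity its mean duration is at most $M/\kappa$. The drift is positive exactly when $i$ and $\ell$ have the same type. Summing over the $N-1$ examinations proves both claims. □

**Theorem 2.** *Suppose that a relay program halts after at most $R$ steps on average for every sequence of orders. With either source of signals, the automata of Section IV-A have at most $C|W|$ states. They can be coupled with a run of the program, under independently drawn orders, so that the following holds outside an event of probability at most*
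$$3\Lambda^2N^3R\,\varepsilon/\delta. \tag{4}$$
*Every sensor is absorbed in the action given by its label within $\tau$ frames, where*
$$\mathbf E\tau\le2\Lambda N^2R\,\varepsilon^{-2}+N\varepsilon^{-3}.$$

*Proof.* The state count follows from the list of stored variables.

Define an *ideal team*, driven by the same randomness, through four changes:

- If several sensors wake together, only one of them, chosen uniformly, starts listening.
- Wake signals are ignored while somebody is listening.
- The listener hears a slot exactly when another sensor attends it.
- Commit signals are ignored until all sensors have halted.

The ideal team alternates between idle periods and sessions with a single listener. Call an idle period and the following session a *cycle*.

*a) The ideal team executes the program.* Suppose that all sensors have completed $s$ or $s+1$ steps, and that some have completed only $s$.

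A listener at $s+1$ hears $A_s$, so it does not advance. A listener at $s$ does not hear $A_{s-1}$, because $s-1$, $s$ and $s+1$ are distinct modulo $3$. Hence it advances. Each sensor thus executes the current step once before anyone executes the next.

Consider a listener $i$ that advances from $s$. Another sensor attends $B_s$ exactly when its bit after $s$ steps was $1$. It does so through $b(w)$ if it has not advanced, and through $b^-$ if it has. Another sensor attends $B_{s+1}$ exactly when it has advanced and its new bit is $1$. So $o$ and $o'$ are correct.

Whenever $y$ is consulted, only $i$ and the anchor $\ell$ attend $Y$. By (2), $y=1$ exactly when $x_i=x_\ell$ in that round. The timing of sessions and the order of moves are independent of these readings. By (1), $y$ has the required conditional law.

*b) The number of cycles.* Given the past, each sensor is the listener of the next cycle with probability at least $1/(\Lambda N)$. For private coins this follows from symmetry. For the lottery it follows from (3), since the wake signals are mutually exclusive.

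A step is complete once every sensor has listened, which takes at most $\Lambda N^2$ cycles in conditional mean. The number $J$ of cycles until all sensors halt therefore satisfies
$$\mathbf EJ\le\Lambda N^2R.$$
By (3), a session lasts at most $\varepsilon^{-1}$ frames in conditional mean, and a cycle at most $2\varepsilon^{-2}$.

*c) Comparison with the real team.* The two teams coincide until one of the following faults occurs. We bound each probability for one cycle, given the past.

1. Two sensors wake together at the start of the session. The probability is at most $N\varepsilon^2$ for private coins, and zero for the lottery.
2. Another sensor wakes during the session. The probability is at most $N\Lambda\varepsilon^2\cdot\varepsilon^{-1}$.
3. Some sensor gets a commit signal. The probability is at most $N\Lambda\varepsilon^3\cdot2\varepsilon^{-2}$.
4. The listener fails to hear an attended slot. By (1), it is penalized there with conditional probability at least $\delta$ in each frame. The session has any given length with probability at most $\Lambda\varepsilon$. Over the three slots, the probability is at most
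$$3\Lambda\varepsilon\sum_{g\ge1}(1-\delta)^g\le3\Lambda\varepsilon/\delta.$$

The listener never hears a slot that nobody else attends, because a lone sensor has payoff $1$.

The four bounds sum to at most $\Lambda\varepsilon(4N+3/\delta)\le3\Lambda N\varepsilon/\delta$, since $\delta\le1/2$ and $N\ge3$. Whether a cycle takes place is determined by the past. Multiplying by $\mathbf EJ$ gives (4).

Once all sensors have halted, their labels cannot change. With private coins they commit at geometric times. With the lottery they all commit in the same frame. In both cases this takes at most $N\varepsilon^{-3}$ frames on average. Adding the duration of the $J$ cycles gives the bound on $\mathbf E\tau$. □

**Theorem 3.** *There is an absolute constant $K$ with the following properties.*

*(a) There is one deterministic Q-model automaton with at most $K$ states, independent of $N$, $\delta$, $\theta$ and the accuracies, whose $N$ copies fail to settle with probability at most*
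$$Ne^{-2\theta^2N}+C\delta^{-8}\theta^{-2}N^5(1-\delta)^N.$$
*For fixed $\delta$ and $\theta$, they settle within $e^{O(N)}$ rounds with probability $1-e^{-\Omega(N)}$.*

*(b) For each $k\ge1$ there is a P-model automaton with at most $K(k+1)$ states and one parameter $\varepsilon$. Given $\eta\in(0,1)$, a suitable $\varepsilon=\varepsilon(N,k,\delta,\theta,\eta)$ makes its $N$ copies settle with probability at least*
$$1-\eta-(N-1)e^{-2\theta^2M},$$
*within a number of rounds polynomial in $M$, $1/\delta$, $1/\theta$ and $1/\eta$.*

*Proof.* For (a), use the lottery and take $k=1$, so that $M=N$. Algorithm 1 uses no coins, so the automaton is deterministic. Substitute $R=CN^2/\theta^2$, $\Lambda=\delta^{-4}$ and $\varepsilon/\delta\le2(1-\delta)^N$ into (4), and add the error of Theorem 1. Since $\varepsilon\ge\delta^{N+1}$, we have $\mathbf E\tau=e^{O(N)}$. Markov's inequality gives the time bound.

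For (b), use private coins and choose $\varepsilon$ so that (4) equals $\eta/2$. The probability that $\tau>2\mathbf E\tau/\eta$ is at most $\eta/2$. This time bound is polynomial as claimed, because $N,k\le M$. □

For fixed $k$, the capacity $M$ has order $N^k$. A constant number of states therefore suffices even when the margin $\theta$ shrinks like $N^{-a}$, provided that $k>2a$.

We now show that the construction extracts essentially all the memory that the team has. We need one comparison.

**Lemma 1.** *Let $P$ and $P'$ be transition matrices on $S$ states, with $g^{-1}P'\le P\le gP'$ entrywise. Suppose that some state is reachable from every state. Then their stationary laws satisfy $\pi\le g^{2S}\pi'$.*

*Proof.* The two chains have the same unique recurrent class. On that class, the Markov chain tree theorem [15] says that $\pi(z)$ is proportional to the sum, over spanning trees directed toward $z$, of the product of the transition probabilities on their edges. Each such product changes by a factor at most $g^S$, and so does the normalizing constant. □

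**Theorem 4.** *Enlarge $K$ if necessary. Let $m\ge2K$ and $k=\lfloor m/K\rfloor-1$. In both the P-model and the S-model,*
$$\tfrac12\,\Gamma^{-2m^2\binom{N+m-3}{N-2}}\ \le\ e^*(N,m)\ \le\ N\exp\Big(-2\theta^2\tbinom{N+k-1}{k}\Big), \tag{5}$$
$$\tfrac12\,\Gamma^{-2m^N}\ \le\ e^\dagger(N,m)\ \le\ N\exp\big(-2\theta^2(k+1)^N\big). \tag{6}$$
*Consequently, for $N\ge N_0(\theta)$ and with absolute implied constants,*
$$\ln\ln\frac1{e^*(N,m)}=\Theta\Big(\ln\tbinom{N+m}{N}\Big),\qquad \ln\ln\frac1{e^\dagger(N,m)}=N\ln m+O(N). \tag{7}$$
*In particular, for fixed $m\ge2K$ and $N\to\infty$, we have $e^*(N,m)=\exp(-N^{\Theta(m)})$.*

*Proof.* It suffices to prove the upper bounds in the P-model and the lower bounds in the S-model.

*a) Upper bound for identical automata.* Let $\eta\to0$ in Theorem 3(b).

*b) Upper bound for individual automata.* Individual coins let the machines act in index order. Fix $0<\zeta\le1/2$. Given a nonempty set of candidates, let candidate $i$ fire with probability $\zeta^i$. Repeat until somebody fires, and PICK one of those that fired.

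Let $i_0$ be the least candidate index. In each attempt, somebody fires with probability at least $\zeta^{i_0}$, and a larger index fires with probability at most $2\zeta^{i_0+1}$. Thus $i_0$ is selected with probability at least $1-2\zeta$.

Now read all $N$ digits as a number in base $k+1$. To increase it, repeatedly select the least unvisited machine. If its digit is $k$, set it to $0$ and continue. Otherwise add $1$ and stop. Decreasing is symmetric, and the two extreme values are detected by ANY. This takes a fixed number of extra flags.

Run Algorithm 1 with this counter, so that $M=(k+1)^N$. With perfect selections, the random walk analysis of Theorem 1 applies, and the mean number of selections is bounded independently of $\zeta$. The program's error is therefore at most $(N-1)e^{-2\theta^2M}+o(1)$ as $\zeta\to0$.

For fixed $\zeta$, its mean running time is bounded uniformly over orders, even when selections fail. Indeed, each counter operation has bounded mean duration. From any counter value, $2M$ equal samples accompanied by correct selections end the examination, and this event has probability bounded below.

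The proof of Theorem 2 does not require the machines to have the same transition rule. Apply it with private coins, and let first $\varepsilon$ and then $\zeta$ tend to $0$.

*c) Lower bounds.* Let sensor $2$ have accuracy $(1-\theta)/2$, and let sensors $3,\dots,N$ have accuracy $(1+\theta)/2$. Compare the two populations in which sensor $1$ has one or the other of these accuracies. No profile is a perfect partition for both.

The team is a Markov chain on at most $S=m^N$ states. If the automata are identical, its dynamics are invariant under permutations of sensors $3,\dots,N$. The states of sensors $1$ and $2$, together with the multiset of the other states, then form a Markov chain on at most
$$S=m^2\binom{N+m-3}{N-2}$$
states. This reduced state still determines whether the profile is perfect.

Condition on whether sensor $1$ reads correctly in a round. The conditional transition laws are the same in the two populations, so the unconditional ones differ entrywise by a factor at most $\Gamma$.

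Modify both chains to restart from the initial state with probability $\rho$ in each round. Lemma 1 then applies with $g=\Gamma$. The stationary law of a restarted chain is $\rho\sum_{t\ge0}(1-\rho)^t\mu_t$, where $\mu_t$ is the original law at time $t$. As $\rho\to0$, it converges to the long-run average law.

Suppose that the error is at most $e$ in both populations. The states that are perfect for the first population have long-run mass at least $1-e$ in that population and at most $e$ in the other. Hence $1-e\le\Gamma^{2S}e$, which gives $e\ge\frac12\Gamma^{-2S}$.

*d) Derivation of (7).* For positive integers $a,b$, put $h(a,b)=a\ln(1+b/a)+b\ln(1+a/b)$. The standard binomial bounds give
$$\tfrac12h(a,b)\le\ln\tbinom{a+b}{a}\le h(a,b).$$
The function $h$ is increasing in both arguments and homogeneous of degree one. Since $m\le3Kk$ and $N\le3K(N-1)$, the capacity $M=\binom{N+k-1}{k}$ satisfies
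$$\ln\tbinom{N+m}{N}\le6K\ln M.$$
Also $M\ge N$, so $2\theta^2M-\ln N\ge\sqrt M$ for $N\ge N_0(\theta)$. In the other direction, $m^2\binom{N+m-3}{N-2}\le\binom{N+m}{N}^3$. Together with (5), these estimates give the first claim. The second follows from (6) and $m/(2K)\le k+1\le m$. □

The one-bit construction relies on a lone sensor being rewarded with certainty. The next theorem shows that some such certainty is necessary.

**Theorem 5.** *In the P-model, suppose that every feedback bit is independently flipped with probability $\gamma\in(0,1/2]$. Then every team of $m$-state automata, identical or not, has worst-case error at least $\frac12\gamma^{4m^2}$, for every $N$.*

*Proof.* Take the two populations and the restarted chains from the preceding proof. In stationarity, the joint law of the states $(q_1,q_2)$ of sensors $1$ and $2$ is stationary for the following chain on $m^2$ states.

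With probability $\rho$ the chain restarts. Otherwise it draws two feedback bits from their stationary conditional law given $(q_1,q_2)$, and applies the two transition rules. At states of zero mass, take that conditional law to be uniform.

Each of the four feedback pairs has conditional probability in $[\gamma^2,1]$, in either population. Lemma 1 therefore applies with $g=\gamma^{-2}$ and $S=m^2$. A perfect partition requires $a_1=a_2$ in one population and $a_1\ne a_2$ in the other. Letting $\rho\to0$ gives $1-e\le\gamma^{-4m^2}e$. □

For $\gamma<1/2$, this noise changes the utilities by an increasing affine map and leaves every Nash equilibrium intact. Thus the equilibria of a game do not determine what finite automata can learn in it. Theorem 3(b) does tolerate inverse polynomial noise, because a run of $T$ rounds contains a flipped bit with probability at most $\gamma NT$.

Finally, exact payoffs allow a much faster solution, in which the population serves as its own clock. Population clocks are familiar from [16], and the AND–OR amplification below is classical [17]. The task here is to operate both through the payoff (2).

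**Theorem 6.** *Fix $\delta$ and $\theta$. For all large $N$ there is an S-model automaton, with an absolute constant number of states and a transition rule depending on $N$ and $\theta$, whose $N$ copies settle within $(\ln N)^2(\ln\ln N)^{O(1)}$ rounds with probability at least $1-N^{-1/5}$.*

*Proof.* In parts a) and b) we let the sensors know the round number. Part c) removes this knowledge. Let $Z_i=1$ if sensor $i$ reads correctly, and $Z_i=-1$ otherwise.

We use the standard fact that a sum of $n$ independent Bernoulli variables with parameters in $[\delta,1-\delta]$ is unimodal and has largest atom $O(n^{-1/2})$.

*a) A substitute for the truth.* In the first round everyone joins group $1$. Except with probability $O(N^{-1/2})$, the sum $\sum_iZ_i$ is nonzero. Let $\sigma$ be its sign.

The sensors with $r_i\ge1/2$ are those with $Z_i=\sigma$, and we call them the *core*. Each other sensor becomes *early* or *late* by a fair coin. During a first period, group $1$ consists of the core and the early sensors. During a second period, it consists of the core and the late sensors.

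For a fixed sign $z$, the sum of $z\theta_i$ over a group formed in this way, with $z$ in place of $\sigma$, has mean
$$\tfrac34z\sum_i\theta_i+\tfrac14\sum_i\theta_i^2.$$
By Hoeffding's inequality, with probability $1-e^{-\Omega(N)}$ these four sums and $\sum_iZ_i$ are all within $\theta^2N/20$ of their means. On this event $\sigma\sum_i\theta_i\ge-\theta^2N/20$. So in both periods the sum of $\sigma\theta_i$ over group $1$ is at least $\theta^2N/8$.

In each later round, the sum of $\sigma Z_i$ over group $1$ is then at least $2$ with probability $1-e^{-\Omega(N)}$. In that case a member has $r_i>1/2$ exactly when $Z_i=\sigma$. Outside these exceptional events, sensor $i$ observes a sequence of independent bits with mean $(1+\sigma\theta_i)/2$.

*b) A test with four bits of memory.* Let $L=\lceil3\ln N\rceil$, and let $h$ be the least integer with $(1+\theta)^h\ge\ln(3L)$. Take the OR of $2^h$ ANDs, each of $h$ fresh bits. If $\sigma\theta_i>0$, the result is $0$ with probability at most $e^{-(1+\theta)^h}\le1/(3L)$. If $\sigma\theta_i<0$, it is $1$ with probability at most $(1-\theta)^h\le1/e$, for large $N$.

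Take the AND of $L$ such results, and then the OR of $L$ such ANDs. The two error probabilities become at most $3^{-L}$ and $Le^{-L}$.

The formula has depth four and reads $L^2h2^h=(\ln N)^2(\ln\ln N)^{O(1)}$ bits. Given the round number, it can be evaluated with one stored bit per level. Give each period this length, let each sensor evaluate the formula in its first period in group $1$, and use the result as its label. A union bound shows that the tests add $O(L/N^2)$ to the failure probability.

*c) Reading the time from the payoff.* Let $n_0$ be the length of this program and put $\nu=N^{-1/4}/n_0$. Each sensor keeps a timer bit, initialized by a fair coin. After every program round, insert a timing round in which the sensor plays its timer bit. After that round, a timer equal to $0$ changes to $1$ with probability $\nu$.

Let $V_t$ be the size of group $1$ in timing round $t$. Its mean is $N\big(1-\tfrac12(1-\nu)^{t-1}\big)$, and consecutive means differ by at least $N\nu/4$. By Hoeffding's inequality, except with probability $2n_0e^{-N\nu^2/32}$, every $V_t$ is at distance less than $N\nu/8$ from its mean. Then $V_t$ determines $t$, and both group sizes are within $N^{3/4}$ of $N/2$.

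It remains for a sensor to recover the size $n$ of its own group. Its payoff is $j/(n-1)$ for some integer $j$. If the reduced denominator exceeds $2N^{3/4}$, then $n-1$ is its only multiple in the possible range, so $n$ is determined. Otherwise $j$ is divisible by some divisor $g\ge N^{1/4}/5$ of $n-1$.

Let $U$ be the number of correct readings in the group. Every member has $j=U-1$ or $j=n-U-1$. By unimodality and the bound on atoms, $U$ lies in any given residue class modulo $g$ with probability at most $1/g+O(N^{-1/2})$. The integer $n-1$ has $N^{o(1)}$ divisors. Hence the probability that *any* sensor fails to recover its group size in a given timing round is at most $N^{-1/4+o(1)}$.

A sensor now stores its comparison with $1/2$ from the program round, reads $t$ from the next payoff, and immediately applies transition $t$ of the program. It never stores $t$. At $t=n_0$ it enters the absorbing state for its label. This automaton is time-invariant and has a constant number of states. The failure probabilities sum to $N^{-1/4+o(1)}$, which is at most $N^{-1/5}$ for large $N$. □

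## V. Numerical Illustration

We report no simulations. Table I evaluates the term $(N-1)e^{-2\theta^2M}$ of Theorem 3(b), rounded upward, for three team sizes used in [1]. The accuracies are $0.7$ and $0.2$, so $\theta=0.4$.

| $N$ | $k=1$ | $k=2$ |
|---|---|---|
| 12 | $0.24$ | $2\cdot10^{-10}$ |
| 120 | $3\cdot10^{-15}$ | $10^{-1006}$ |
| 1200 | $10^{-163}$ | $10^{-100141}$ |

TABLE I. Upper bounds on the error in the limit $\varepsilon\to0$.

Within each column, the number of states per sensor is fixed, and the improvement comes only from adding sensors. The entries describe what the memory permits. Approaching the smallest of them would take our automata an impractically long time, and we have not tried to minimize $K$.

## VI. Conclusion

In the sensor game of [1], the Hellman–Cover limit applies to the team as a whole, and its individual members can do far better than their own memories allow. For admissible populations, a constant number of states per sensor gives vanishing error without the ground truth, an honest majority, identifiers or messages. In unlimited time, the optimal error exponent is polynomially related to the number of configurations of the team.

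We have not determined the constant in the exponent $N^{\Theta(m)}$, the least number of states for which pooling is possible, or the best running time with one-bit feedback. It would also be useful to know whether the common start can be removed.
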